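# The Value of a Sum in Top-k Combinatorial Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In top-$k$ combinatorial bandits with *full-bandit feedback*, an agent selects $k$ independent arms and sees only their total reward. We ask how many single-arm pulls one such total can be worth. When the rewards lie in a finite set $A$, we show that the largest possible speed-up for estimating the means, at high accuracy and confidence, is exactly $\min\{k,|A-A|-1\}$. A sum of clicks is thus worth at most two pulls, and a sum of five-star ratings at most eight, whatever the number of arms and their distributions. Our main contribution is a sharp inequality that holds in every abelian group: the $\chi^2$-informations between independent $A$-valued variables and their sum add up to at most $|A-A|-1$. We also derive an instance-wise lower bound for top-$k$ identification, and show that Hadamard sampling estimates Bernoulli arms within a factor four of the optimum.

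**Keywords:** Combinatorial Bandits, Full-Bandit Feedback, Sample Complexity, Maximal Correlation, Difference Sets

## 1 Introduction

In a multi-armed bandit, an agent learns about $n$ unknown reward distributions, called arms, by drawing from them. In *pure exploration* the agent has to answer a question about the arms, such as what their means are or which $k$ are best. Its cost, the *sample complexity*, is the number of rounds it takes.

In *top-$k$ combinatorial bandits* each round involves $k$ arms. With semi-bandit feedback the agent sees all $k$ rewards, so a round is worth $k$ pulls. With full-bandit feedback it sees only their sum. Rejwan and Mansour (2020) showed that the individual means can be recovered from such sums by a sampling scheme built on Hadamard matrices, at about the cost of pulling the arms one at a time. They also pointed out that a sum might be *more* informative than a pull, as it is in coin weighing, where $O(n/\log n)$ weighings classify $n$ coins. Their lower bound rules out such a gain on particular instances, made of nearly identical fair coins.

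On other instances there is a gain. Take one coin that almost always shows $0$ and another that almost always shows $1$. Their sum is usually $1$. A sum of $2$ exposes the first coin and a sum of $0$ exposes the second, so one round does the work of two pulls. With many arms and freely chosen distributions, how large can this gain be?

In this work we answer the question for every finite reward set $A$. Let
$$D=(A-A)\setminus\{0\},\qquad \kappa=\min\{k,|D|\}.$$
We prove that one sum carries at most $|D|$ units of $\chi^2$-information about its individual summands (Theorem 1). It follows that full-bandit feedback speeds up mean estimation by a factor of at most $\kappa$, and we construct instances and an algorithm that approach this factor (Theorem 5). For Bernoulli arms $\kappa\le2$, so no choice of biases improves on the two coins above.

Second, we consider top-$k$ identification. We prove a lower bound that holds on each instance, with no similarity assumption on the arms (Theorem 6). Its dependence on $\kappa$ is tight up to a universal constant for equally spaced rewards (Theorem 7).

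### 1.1 Related Work

**Combinatorial Bandits.** Pure exploration from sums was studied by Kuroki et al. (2020), Rejwan and Mansour (2020) and Du et al. (2021). Their algorithms are linear in the observed rewards. The instance-wise lower bound for linear bandits of Fiez et al. (2019) assumes Gaussian noise of fixed variance. Neither line of work bounds what an agent can extract from the full distribution of a sum.

**Lower Bounds.** For Bernoulli sums, Rejwan and Mansour (2020) use a divergence bound of Audibert et al. (2014), in which half of the summands must share the mean of the perturbed arm. We use the change-of-measure method of Kaufmann et al. (2016). Bounding the information summed over coordinates is an idea from communication-constrained estimation (Acharya et al., 2020; Barnes et al., 2020). Applied to a sum of $k$ coins, the bounds of Barnes et al. give $O(k)$ in general, and $O(\log k)$ for biases bounded away from $0$ and $1$. The sharp value is $2$.

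**Maximal Correlation.** The closest result to Theorem 1 is that of Dembo, Kagan and Shepp (2001). For $k$ identically distributed summands, each has squared maximal correlation $1/k$ with the sum. The inequality behind it (Efron and Stein, 1981), like its extensions to non-identical variables (Madiman and Barron, 2007; Chang and Chen, 2024), bounds an operator norm. We need the trace of that operator, which these results do not control. Johnson (2020) expresses such a trace as a $\chi^2$-information and bounds it for identically distributed, Gaussian-smoothed summands. We know of no earlier bound that is uniform in both the number of summands and their laws.

**Pooled Measurements.** Coin weighing (Erdős and Rényi, 1963) and its version with several labels (El Alaoui et al., 2019) concern fixed items rather than freshly drawn rewards. Group testing (Dorfman, 1943) gives a different kind of gain, discussed in Remark 3.

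## 2 Preliminaries

Fix a finite set $A\subset[0,1]$ with $|A|\ge2$, and let $n>k$. An *instance* $\nu=(p_1,\dots,p_n)$ is a list of distributions on $A$. Arm $i$ has mean $\theta_i$ and variance $\sigma_i^2$. In round $t$ the agent adaptively chooses a set $S_t$ of $k$ arms and observes $Y_{S_t}=\sum_{i\in S_t}X_i$, where the $X_i\sim p_i$ are fresh and independent. It stops after $\tau$ rounds.

An *$(\epsilon,\delta)$-estimator* stops almost surely on every instance, and returns $\hat\theta$ with $\Pr[\max_i|\hat\theta_i-\theta_i|>\epsilon]\le\delta$. Let $M_k(\nu,\epsilon,\delta)$ be the infimum of $\mathbb E_\nu\tau$ over these estimators, and define
$$C_k(\nu)=\liminf_{\epsilon\to0}\ \liminf_{\delta\to0}\ \frac{\epsilon^2M_k(\nu,\epsilon,\delta)}{\log(1/\delta)}.$$
Our upper bounds also hold with $\limsup$. The *speed-up* of sums over single pulls is $C_1(\nu)/C_k(\nu)$.

A top-$k$ algorithm is *$\delta$-correct* if, on every instance, it stops with a suboptimal set with probability at most $\delta$. Let $\theta_{(j)}$ be the $j$th largest mean, and suppose $\theta_{(k)}>\theta_{(k+1)}$. The gap of an arm in the best set is $\Delta_i=\theta_i-\theta_{(k+1)}$. The gap of any other arm is $\Delta_i=\theta_{(k)}-\theta_i$.

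### 2.1 Measures of Information

**Definition.** The *$\chi^2$-information* between finitely supported variables $X$ and $Y$ is
$$\chi^2(X;Y)=\sum_{x,y}\Pr[X=x]\,\frac{(\Pr[Y=y\mid X=x]-\Pr[Y=y])^2}{\Pr[Y=y]},$$
summed over their supports. The *share* of arm $i$ in a set $S$ is
$$\rho_i(S)=\operatorname{Var}\big(\mathbb E[X_i\mid Y_S]\big)/\sigma_i^2,$$
with $\rho_i(S)=0$ if $i\notin S$ or $\sigma_i=0$.

A single pull of a non-constant arm has share $1$. Lemma 9 shows that the share is the fraction of a pull that $Y_S$ provides about $\theta_i$. For $i\in S$,
$$\rho_i(S)\le\min\{1,\chi^2(X_i;Y_S)\}.\tag{1}$$
The first bound is Jensen's inequality. The second is the Cauchy–Schwarz inequality applied to
$$\mathbb E[X_i-\theta_i\mid Y_S=y]=\sum_xp_i(x)(x-\theta_i)\Big(\frac{\Pr[Y_S=y\mid X_i=x]}{\Pr[Y_S=y]}-1\Big).$$

## 3 The Difference-Set Inequality

In this section we state the main inequality and show that it is tight. We then prove it in two steps.

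**Theorem 1.** *Let $X_1,\dots,X_k$ be independent variables with finite supports $A_1,\dots,A_k$ in an abelian group. Let $Y=\sum_iX_i$ and $D=\bigcup_i(A_i-A_i)\setminus\{0\}$. Then*
$$\sum_{i=1}^k\chi^2(X_i;Y)\le|D|.$$

Together with (1), this gives the form used for bandits.

**Corollary 2.** *For every instance over $A$ and every set $S$ of $k$ arms, $\sum_i\rho_i(S)\le\kappa$.*

To see that both bounds are tight, consider the following *rare-jump instance*. Choose distinct $d_1,\dots,d_\ell\in D$ with $\ell\le k$, and choose $a_i$ with $a_i,a_i+d_i\in A$. The *active* arms are
$$X_i=a_i+d_iB_i,\qquad B_i\sim\mathrm{Ber}(c_i\eta),\qquad i\le\ell,\tag{2}$$
where the $c_i>0$ are fixed and $\eta$ is small. All other arms are constants $X_i=a_i$.

Let $S_0$ be a $k$-set containing the active arms, and let $E_i$ be the event that $Y_{S_0}=d_i+\sum_{j\in S_0}a_j$. The events $E_i$ and $\{B_i=1\}$ agree unless two arms jump, which has probability $O(\eta^2)$. Their indicators therefore have correlation tending to $1$, and so
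$$\rho_i(S_0)\to1\quad\text{as }\eta\to0,\qquad i\le\ell.\tag{3}$$
Taking $\ell=\kappa$ shows that Corollary 2 is tight. Taking $\ell=k=|D|$ shows that Theorem 1 is tight for every $A$.

**Remark 1.** Mutual information is at most $\chi^2$-information, so a sum of any number of coins satisfies $\sum_iI(X_i;Y)\le2$ nats. The entropy of the sum, on which coin weighing relies, can be of order $\log k$. All but a bounded part of it concerns the coins jointly.

**Remark 2.** Other kinds of feedback are covered by changing the group or the supports. A histogram of independent labels from $a$ classes has $|D|\le a(a-1)$. A sum of coins with arbitrary signs, as on a two-pan balance, still has $|D|\le2$.

### 3.1 Reduction to a Single Difference

Let $p_i$, $Q_i$ and $P$ be the probability mass functions of $X_i$, $Y-X_i$ and $Y$. Fix $d\ne0$. For group elements $x,y$ define
$$m_{i,x}(y)=p_i(x)Q_i(y-x)+p_i(x+d)Q_i(y-x-d),$$
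$$\pi_{i,x}(y)=\frac{p_i(x+d)Q_i(y-x-d)}{m_{i,x}(y)},$$
with $0/0=0$. Thus $m_{i,x}(y)$ is the probability that $Y=y$ and $X_i\in\{x,x+d\}$. Given this event, $\pi_{i,x}(y)$ is the probability that $X_i=x+d$. Put
$$g_i=\pi_{i,X_i}(Y),\qquad h_i=\pi_{i,X_i}(Y+d),\qquad J_d=\sum_{i=1}^k\mathbb E[h_i-g_i].$$
The quantity $J_d$ is the total change in these posteriors when the sum is moved by $d$.

**Lemma 3.** $\sum_i\chi^2(X_i;Y)\le\sum_{d\in D}J_d$.

**Proof.** Fix $i$ and drop it from the notation. The variable $Q(y-X)$ has mean $P(y)$. Writing its variance with two independent copies of $X$ gives
$$\chi^2(X;Y)=\frac12\sum_{x\ne x'}p(x)p(x')\sum_y\frac{(Q(y-x')-Q(y-x))^2}{P(y)}.$$
The summand is symmetric in $x,x'$, so we may replace the factor $\frac12$ by $p(x)/(p(x)+p(x'))$.

Fix a pair $x,\ x'=x+d$ in the support. We have $P(y)\ge m_x(y)$, and the numerator above vanishes when $m_x(y)=0$. When $m_x(y)>0$,
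$$\frac{p(x)p(x')}{p(x)+p(x')}\cdot\frac{Q(y-x')-Q(y-x)}{m_x(y)}=\pi_x(y)-\frac{p(x')}{p(x)+p(x')}.$$
Since $\sum_y(Q(y-x')-Q(y-x))=0$, the pair contributes at most
$$p(x)\sum_y\big(Q(y-x-d)-Q(y-x)\big)\pi_x(y)=p(x)\sum_yQ(y-x)\big(\pi_x(y+d)-\pi_x(y)\big).$$
If $p(x+d)=0$ then $\pi_x\equiv0$. Summing over $x$ therefore gives $\mathbb E[h_i-g_i]$. It remains to sum over $d$ and $i$. ∎

### 3.2 The Bound for a Single Difference

Theorem 1 follows from Lemma 3 and the next lemma.

**Lemma 4.** *For every $d\ne0$, $J_d\le1$.*

For Bernoulli variables there is a short reason. The probabilities $\Pr[X_i=1\mid Y=y]$ increase with $y$ (Efron, 1965) and add up to $y$, so their increments are nonnegative and add up to $1$. On larger alphabets the posteriors need not be monotone. We instead write $J_d$ as a quadratic expression and complete a square.

**Proof.** Besides $g_i$ and $h_i$, define the following functions of $X=(X_1,\dots,X_k)$:
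$$r_i=\frac{p_i(X_i+d)}{p_i(X_i)},\qquad u_i=1-\pi_{i,X_i-d}(Y),\qquad v_i=1-\pi_{i,X_i-d}(Y-d),$$
and let $U=\sum_iu_i^2$. On the support of $X$ we have $g_i<1$. If $r_i=0$ then $g_i=h_i=0$, and we read $g_i^2/r_i$ and $h_i^2/r_i$ as $0$.

*Step 1: two identities.* Abbreviate $m=m_{i,x}(y)$ and $\pi=\pi_{i,x}(y)$. Then
$$\Pr[X_i=x,Y=y]=m(1-\pi),\qquad\Pr[X_i=x+d,Y=y]=m\pi.$$
It follows that
$$\mathbb E[g_i(1-g_i)]=\sum_{x,y}m\,\pi(1-\pi)^2=\mathbb E[u_i^2].$$
If $r=p_i(x+d)/p_i(x)$ is positive and finite, we also have $\Pr[X_i=x,Y=y-d]=m\pi/r$. Summing over such $x$,
$$\mathbb E[h_i(1-h_i)]=\sum_{x,y}\frac{m\,\pi^2(1-\pi)}{r}=\mathbb E[g_i^2/r_i].$$
These identities say that $\mathbb Eg_i=\mathbb E[g_i^2+u_i^2]$ and $\mathbb Eh_i=\mathbb E[2h_i-h_i^2-g_i^2/r_i]$. Hence
$$J_d=\mathbb E\Big[\sum_i(2h_i-h_i^2-g_i^2)-U\Big]-\mathbb E\Big[\sum_i\frac{g_i^2}{r_i}\Big].\tag{4}$$

*Step 2: moving one coordinate.* Let $X^j$ be $X$ with $X_j$ replaced by $X_j+d$. For every nonnegative function $\Phi$ on the support of $X$, a change of variables gives
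$$\mathbb E[\Phi(X)]\ge\mathbb E[r_j\Phi(X^j)],\tag{5}$$
where the product is $0$ when $r_j=0$. When $r_j>0$, the definitions give, for $i\ne j$,
$$g_i(X^j)=h_i,\qquad r_i(X^j)=r_i,\qquad v_i(X^j)=u_i,\qquad v_j(X^j)=1-g_j.$$
Here and below, a function without an argument is evaluated at $X$.

Define the weights $w_j=v_j^2/\sum_lv_l^2$, again with $0/0=0$. They satisfy $\sum_jw_j\le1$, and when $r_j>0$,
$$w_j(X^j)=\frac{(1-g_j)^2}{(1-g_j)^2+\sum_{l\ne j}u_l^2}\ge t_j^2,\qquad\text{where}\quad t_j=\frac{1-g_j}{\sqrt{(1-g_j)^2+U}}.$$
Apply (5) to $\Phi=w_j\sum_{i\ne j}g_i^2/r_i$ and sum over $j$. With the last two sums taken over ordered pairs,
$$\mathbb E\sum_i\frac{g_i^2}{r_i}\ \ge\ \sum_j\mathbb E\Big[w_j\sum_{i\ne j}\frac{g_i^2}{r_i}\Big]\ \ge\ \mathbb E\sum_{i\ne j}\frac{r_j}{r_i}t_j^2h_i^2\ \ge\ \mathbb E\sum_{i\ne j}t_ih_i\,t_jh_j.\tag{6}$$
The last inequality is AM–GM applied to the terms $(i,j)$ and $(j,i)$. If $r_i$ or $r_j$ is $0$, the corresponding terms on the right vanish.

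*Step 3: completing the square.* Let $c=\sqrt{1+U}$. From $(\sum_it_ih_i-c)^2\ge0$ we get
$$\sum_{i\ne j}t_ih_i\,t_jh_j\ge2c\sum_it_ih_i-1-U-\sum_it_i^2h_i^2.$$
Substituting this and (6) into (4), the terms $U$ cancel:
$$J_d\le1+\mathbb E\sum_i\Big[2h_i(1-ct_i)-(1-t_i^2)h_i^2-g_i^2\Big].\tag{7}$$
The function $z\mapsto\sqrt{z^2+U}$ is convex, so
$$\sqrt{(1-g_i)^2+U}\le(1-g_i)\sqrt{1+U}+g_i\sqrt U.$$
Dividing by the left side gives $1-ct_i\le g_i\sqrt{1-t_i^2}$. Since $h_i\ge0$, the $i$th bracket in (7) is at most
$$-\Big(h_i\sqrt{1-t_i^2}-g_i\Big)^2\le0.$$
Therefore $J_d\le1$. ∎

## 4 Sample Complexity

We now turn the inequality into bounds on the number of rounds. The lower bounds are proved in Section 5 and the upper bounds in Appendix A.

### 4.1 Estimation

**Theorem 5.** *Let $\nu$ be an instance with $V=\sum_i\sigma_i^2>0$.*

1. *$C_1(\nu)=2V$ and $C_k(\nu)\ge2V/\kappa$.*
2. *If $2k$ divides $n$ and a Hadamard matrix of order $2k$ exists, then $C_k(\nu)\le4V$.*
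3. *For every $A$ and $k$, with the supremum over all $n>k$ and all instances with $V>0$,*
$$\sup_\nu\frac{C_1(\nu)}{C_k(\nu)}=\min\{k,|A-A|-1\}.$$

Part 2 is achieved by the scheme EST1 of Rejwan and Mansour (2020), with its number of repetitions adapted to the variances. That scheme is therefore within a factor $2\kappa$ of every adaptive and nonlinear competitor, on every instance. For Bernoulli arms the factor is at most $4$.

Part 3 shows that the value of a sum depends on the additive structure of the rewards. For large $k$, five equally spaced ratings give a speed-up of up to $8$. Five ratings with distinct pairwise differences give up to $20$.

### 4.2 Top-k Identification

For $\gamma\in(0,1)$, let
$$H_\gamma(\nu)=\sum_{i:\ \Delta_i<\gamma\sigma_i^2}\frac{\sigma_i^2}{\Delta_i^2}.$$

**Theorem 6.** *For every instance with a unique best set, every $\gamma\in(0,1)$ and every $\delta<1/2$, any $\delta$-correct algorithm satisfies*
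$$\mathbb E_\nu\tau\ge\frac{2(1-\gamma)}{\kappa}\,H_\gamma(\nu)\log\frac1{2.4\delta}.$$
*For algorithms that pull one arm per round, the same holds with $\kappa$ replaced by $1$.*

When every arm appears in $H_\gamma$, variance-adaptive single-pull algorithms use $O(H_\gamma)$ rounds up to logarithmic factors (Gabillon et al., 2012). Theorem 6 says that sums improve on this by at most a factor of order $\kappa$. The next theorem shows that such improvements occur.

**Theorem 7.** *Suppose $\ell=\min\{k,|A|-1\}\ge2$. There is an instance $\nu$, in which every non-constant arm appears in $H_{1/2}(\nu)$, and there are $\delta$-correct algorithms with*
$$\limsup_{\delta\to0}\frac{\mathbb E_\nu\tau}{\log(1/\delta)}\le\frac{130}{\ell}\,H_{1/2}(\nu).$$

For equally spaced $A$ we have $\ell\ge\kappa/2$. The factor $1/\kappa$ in Theorem 6 is then optimal up to a universal constant.

**Remark 3.** These results concern accuracies and gaps below the variances. Outside that range, group testing can save a factor of order $k$. For example, suppose a set of $k$ Bernoulli arms returns the total $0$ in $N$ consecutive rounds. This certifies that all $k$ means are $O(\log(1/\delta)/N)$, for which single pulls need order $N$ rounds per arm. The saving affects a term of order $1/\epsilon$, so it does not appear in $C_k$.

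### 4.3 Estimation Algorithm

Theorem 7 and part 3 of Theorem 5 use the same procedure. It is tuned to a rare-jump instance $\nu^0$ as in (2), but its guarantee holds on all instances. It first tests whether the unknown instance is near $\nu^0$, in the manner of Chernoff (1959) and Karnin (2016). It then reads all the active means from the same sums.

Let $\nu^0$ have at least $k+1$ constant arms. Write $\theta_i^0$ and $s_i$ for its means and standard deviations, and $\mathbb E^0$ for expectation under it. For active $i,j$ define
$$Z_i=\frac{X_i-\theta_i^0}{s_i},\qquad\phi_i(y)=\mathbb E^0[Z_i\mid Y_{S_0}=y],\qquad F_{ij}=\mathbb E^0[\phi_i\phi_j],$$
with $\phi_i=0$ outside the support of $Y_{S_0}$. Jensen's inequality gives $F\preceq I$, and (3) gives $F_{ii}\to1$. Hence $F\to I$ as $\eta\to0$. For small $\eta$ we may thus define $f_i=\sum_j(F^{-1})_{ij}\phi_j$.

> **Algorithm 1:** DECODE$(\nu^0,\alpha,\delta,\xi)$
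>
> 1. Play every $k$-set $S$ for $\lceil k^2\alpha^{-3/2}\log(1/\delta)\rceil$ rounds.
> 2. Return FAIL if some observed total is impossible under $\nu^0$, or if the average for some $S$ differs from $\mathbb E^0Y_S$ by more than $\alpha^{3/4}$.
> 3. Play $S_0$ for $\lceil(2+\xi/2)\alpha^{-2}\log(2\ell/\delta)\rceil$ further rounds. Let $\bar f_i$ be the average of $f_i$ over these totals.
> 4. Return $\hat\theta_i=\theta_i^0+s_i\bar f_i$ for the active arms, and $\hat\theta_i=a_i$ for the others.

**Lemma 8.** *Fix $\xi,R>0$. For all sufficiently small $\eta$, and then all sufficiently small $\alpha$, DECODE has the following properties.*

1. *It uses at most $(2+\xi)\alpha^{-2}\log(1/\delta)$ rounds when $\delta$ is small enough.*
2. *On every instance, with probability at least $1-\delta$, it either fails or returns estimates with error at most $\alpha s_i$ for each $i\le\ell$ and at most $\alpha^{5/4}$ for each $i>\ell$.*
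3. *On any instance with the same supports as $\nu^0$ and with $\max_i|\theta_i-\theta_i^0|\le R\alpha$, its failure probability tends to $0$ as $\delta\to0$.*

The following table compares the known bounds on $\sum_i\rho_i(S)$, the worth of one sum in single pulls.

| Source | Arms | Bound |
|---|---|---|
| **This work** | any laws on $A$ | $\min\{k,\lvert A-A\rvert-1\}$, sharp |
| **This work** | any Bernoulli laws | $2$, sharp |
| Dembo et al. (2001) | identical laws | $1$ |
| Barnes et al. (2020) | Bernoulli, bounded away from $0$ and $1$ | $O(\log k)$ |
| Data processing | any laws | $k$ |

## 5 Lower Bound

In this section we prove Theorem 6 and the lower bounds in Theorem 5. We perturb one arm at a time, and charge the resulting divergence to the share of that arm.

For $\sigma_i>0$ and $|b|\le\gamma\sigma_i^2$, let $\nu^{i,b}$ be $\nu$ with $p_i$ replaced by
$$p_i(x)\Big(1+\frac{b(x-\theta_i)}{\sigma_i^2}\Big).$$
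Since $|x-\theta_i|\le1$, this is a distribution with the same support. Its mean is $\theta_i+b$. Write $\nu_S$ for the law of $Y_S$ under $\nu$.

**Lemma 9.** *For every $S$, the likelihood ratio of $\nu_S^{i,b}$ to $\nu_S$ lies in $[1-\gamma,1+\gamma]$, and*
$$\mathrm{KL}(\nu_S,\nu_S^{i,b})\le\frac{b^2\rho_i(S)}{2(1-\gamma)\sigma_i^2}.$$

**Proof.** The case $i\notin S$ is trivial. Otherwise the ratio is $1+z$, where $z=b\,\mathbb E[X_i-\theta_i\mid Y_S]/\sigma_i^2$. We have $|z|\le\gamma$, $\mathbb Ez=0$ and $\mathbb Ez^2=b^2\rho_i(S)/\sigma_i^2$. The divergence equals $\mathbb E[z-\log(1+z)]$, and
$$z-\log(1+z)=\int_0^z\frac{s\,ds}{1+s}\le\frac{z^2}{2(1-\gamma)}.\qquad∎$$

We may assume $\mathbb E_\nu\tau<\infty$. Let $N_i=\mathbb E_\nu\sum_{t\le\tau}\rho_i(S_t)$. By Corollary 2,
$$\sum_iN_i\le\kappa\,\mathbb E_\nu\tau.\tag{8}$$
For single pulls, (8) holds with $1$ in place of $\kappa$.

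**Proof of Theorem 6.** We use Lemma 1 of Kaufmann et al. (2016), with the subsets as arms. It states that for instances with mutually absolutely continuous reward laws, a bounded stopping time $\tau'$, and an event $B$ determined by the first $\tau'$ rounds,
$$\mathbb E_\nu\sum_{t\le\tau'}\mathrm{KL}(\nu_{S_t},\nu'_{S_t})\ge\mathrm{kl}\big(\Pr\nolimits_\nu[B],\Pr\nolimits_{\nu'}[B]\big).$$
Here $\mathrm{kl}$ is the binary divergence, which satisfies $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$.

Let $S^*$ be the best set under $\nu$, and let $\Delta_i<\gamma\sigma_i^2$. Choose $b$ with $\Delta_i<|b|\le\gamma\sigma_i^2$, negative if $i\in S^*$ and positive otherwise. Then $S^*$ is suboptimal under $\nu'=\nu^{i,b}$.

Take $\tau'=\min\{\tau,T\}$, and let $B$ be the event that the algorithm outputs $S^*$ by round $T$. Letting $T\to\infty$ and using Lemma 9,
$$\frac{b^2N_i}{2(1-\gamma)\sigma_i^2}\ge\log\frac1{2.4\delta}.$$
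Let $|b|\downarrow\Delta_i$, solve for $N_i$, sum over $i$, and apply (8). ∎

**Proof of the lower bounds in Theorem 5.** Fix $\gamma\in(0,1)$ and put $b=(1+\gamma)\epsilon$. Take $\epsilon$ so small that $b\le\gamma\sigma_i^2$ for every non-constant arm, and fix such an arm $i$. Let $L_\pm$ be the log-likelihood ratio of the stopped transcript under $\nu$ against $\nu^{i,\pm b}$.

The event $\{\hat\theta_i\le\theta_i\}$ is an error under $\nu^{i,b}$, and its complement is an error under $\nu^{i,-b}$. Hence
$$\mathbb E_\nu e^{-\max\{L_+,L_-\}}\le2\delta.$$
By Jensen's inequality, $\mathbb E_\nu\max\{L_+,L_-\}\ge\log\frac1{2\delta}$.

Each $L_\pm$ is the sum of the per-round divergences and a stopped martingale. The martingale has increments bounded by $K=\log\frac{1+\gamma}{1-\gamma}$, so its expected absolute value is at most $K\sqrt{\mathbb E_\nu\tau}$. The bound in Lemma 9 is the same for both signs, and therefore
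$$\log\frac1{2\delta}\le\frac{b^2N_i}{2(1-\gamma)\sigma_i^2}+2K\sqrt{\mathbb E_\nu\tau}.$$
Multiply by $\sigma_i^2$, sum over $i$, and use (8):
$$V\log\frac1{2\delta}\le\frac{(1+\gamma)^2\epsilon^2\kappa}{2(1-\gamma)}\,\mathbb E_\nu\tau+2KV\sqrt{\mathbb E_\nu\tau}.$$
Letting $\delta$, then $\epsilon$, then $\gamma$ tend to $0$ gives $C_k(\nu)\ge2V/\kappa$. For $k=1$ this reads $C_1(\nu)\ge2V$. ∎

## 6 Discussion and Conclusions

We determined how much more informative a sum of independent rewards can be than a single reward. Each nonzero difference between reward values contributes at most one pull, and rare jumps collect all these contributions at once. The largest speed-up for estimation is therefore exactly $\min\{k,|A-A|-1\}$, and the same quantity controls an instance-wise lower bound for top-$k$ identification.

For top-$k$ identification we did not obtain the exact speed-up. Theorems 6 and 7 match up to a constant for equally spaced rewards. For general alphabets they leave the range between $\min\{k,|A|-1\}$ and $\kappa$. In addition, DECODE only shows that the bounds can be attained: it is tuned to one instance, and its first step plays every subset. An efficient algorithm that finds and exploits the best subsets on every instance would be a natural next step.

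## Appendix A. Proofs

We repeatedly use the fact that the indicator vectors of the $k$-subsets of a set with more than $k$ elements span the whole space. In particular, the means of the arms are fixed linear combinations of the means of the subsets.

Playing all subsets equally often and applying Hoeffding's inequality therefore gives an $(\epsilon,\delta)$-estimator that uses $O(\epsilon^{-2}\log(2/\delta))$ rounds, with a constant depending on $n$ and $k$. We call it the *basic estimator*.

### A.1 Proof of Lemma 8 (DECODE)

Take $\eta$ so small that $(F^{-1})_{ii}\le1+\xi/8$ for all active $i$. From now on $\nu^0$ is fixed. The constants in $O(\cdot)$ may depend on it, but not on $\alpha$, $\delta$ or the unknown instance.

Step 1 of the algorithm uses $O(\alpha^{-3/2}\log(1/\delta))$ rounds, which gives property 1. Under the hypothesis of property 3, no impossible total occurs, and every subset mean is within $kR\alpha<\alpha^{3/4}/2$ of its value under $\nu^0$. Property 3 then follows from the law of large numbers.

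For property 2, call an instance $\nu=(p_i)$ *near* if every $k$-set $S$ satisfies both of the following:

- $Y_S$ takes a value impossible under $\nu^0$ with probability at most $\alpha^{3/2}$.
- $|\mathbb E_\nu Y_S-\mathbb E^0Y_S|\le2\alpha^{3/4}$.

Suppose some $S$ violates a condition, and let $N$ be the number of times it is played in step 1. It passes step 2 with probability at most $(1-\alpha^{3/2})^N\le\delta$ in the first case. In the second case, Hoeffding's inequality gives at most $\exp(-2N\alpha^{3/2}/k^2)\le\delta$. We may therefore assume that $\nu$ is near. The second condition then gives $|\theta_i-\theta_i^0|=O(\alpha^{3/4})$ for all $i$.

*The supports are almost correct.* Let $b_j$ be a most likely value of arm $j$ under $\nu$, so $p_j(b_j)\ge1/|A|$. For small $\alpha$ we have $|A|^{-k}>\alpha^{3/2}$. Thus for each $k$-set $S$ of arms that are constant in $\nu^0$, the total $\sum_{j\in S}b_j$ is possible under $\nu^0$, and so it equals $\sum_{j\in S}a_j$. There are at least $k+1$ such arms, so $b_j=a_j$ for all of them.

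Now put any arm $i$ in a set with $k-1$ other arms that are constant in $\nu^0$. If $x$ is outside the support of arm $i$ in $\nu^0$, the first condition gives $p_i(x)|A|^{-(k-1)}\le\alpha^{3/2}$. Hence $p_i$ is within total variation $O(\alpha^{3/2})$ of the law $p_i'$ obtained by conditioning it on that support. For $i>\ell$ this gives $|\theta_i-a_i|=O(\alpha^{3/2})\le\alpha^{5/4}$.

*The active estimates are almost unbiased.* An active arm has a two-point support in $\nu^0$. The density of $p_j'$ with respect to its law in $\nu^0$ is therefore $1+\beta_jZ_j$, where
$$\beta_j=\frac{\theta_j-\theta_j^0}{s_j}+O(\alpha^{3/2})=O(\alpha^{3/4}).$$
Since $\mathbb E^0[\phi_iZ_j]=F_{ij}$, we have
$$\mathbb E^0f_i=0,\qquad\mathbb E^0[f_iZ_j]=\mathbf 1\{i=j\},\qquad\mathbb E^0f_i^2=(F^{-1})_{ii}.$$
The functions $f_i$ are bounded. Expanding the product of the densities gives
$$\mathbb E_\nu f_i=\mathbb E^0\Big[f_i\prod_{j\le\ell}(1+\beta_jZ_j)\Big]+O(\alpha^{3/2})=\frac{\theta_i-\theta_i^0}{s_i}+O(\alpha^{3/2}).$$
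In the same way, $\operatorname{Var}_\nu f_i\le1+\xi/8+O(\alpha^{3/4})$.

Let $N'$ be the number of rounds in step 3. By Bernstein's inequality, for small $\alpha$,
$$\Pr\big[|\hat\theta_i-\theta_i|>\alpha s_i\big]\le2\exp\Big(-\frac{N'\alpha^2\,(1-O(\alpha^{1/2}))}{2+\xi/4+O(\alpha^{3/4})}\Big)\le\frac\delta\ell.$$
A union bound over the active arms completes the proof. ∎

### A.2 Proof of Theorem 5 (Upper Bounds)

*Adapting to the variance.* Let $W$ be a variable with $|W|\le K$ and unknown variance $v$, and fix $\xi>0$. Apply Hoeffding's inequality to its first two moments. From $O(\xi^{-2}\log(n/\delta))$ copies we obtain a bounded, nonnegative $\bar v$ with $v\le\bar v\le v+\xi$, except with probability $\delta/(2n)$.

When $v\le\bar v$, Bernstein's inequality shows that the average of
$$\lceil(2\bar v+2K\epsilon)\epsilon^{-2}\log(4n/\delta)\rceil$$
fresh copies is within $\epsilon$ of $\mathbb EW$, except with probability $\delta/(2n)$. The cost of the first stage does not depend on $\epsilon$. In the limit that defines $C_k$, and as $\xi\to0$, the normalized number of copies is therefore at most $2v$.

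*Part 1.* Applying this to each arm gives $C_1(\nu)\le2V$.

*Part 2.* Split the arms into blocks of $2k$, and let $V'$ be the sum of the variances in a block. Take a Hadamard matrix of order $2k$ whose first row is all ones.

For each row, two rounds yield the sum of the block's rewards with the signs of that row. For the first row, play any two complementary halves and add. For another row, play its positive and negative halves and subtract. These $2k$ signed sums are independent, and each has variance $V'$.

Multiplying them by the inverse of the matrix gives a bounded, unbiased estimate of every mean in the block, each with variance $V'/(2k)$. One such pass takes $4k$ rounds. The normalized cost of the block is thus $4k\cdot2\cdot V'/(2k)=4V'$, and summing over the blocks gives $C_k(\nu)\le4V$.

*Part 3.* Part 1 shows that the supremum is at most $\kappa$. For the converse, take the rare-jump instance $\nu^0$ with $\ell=\kappa$, $c_i=1/d_i^2$ and $k+1$ constant arms. Then $s_i^2=\eta(1-c_i\eta)\le\eta$, and $V=\kappa\eta(1-O(\eta))$.

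Run DECODE with $\alpha=\epsilon/\sqrt\eta$ and confidence $\delta/2$. If it fails, run the basic estimator with confidence $\delta/2$. For small $\epsilon$ we have $\alpha^{5/4}\le\epsilon$, so by Lemma 8 this is an $(\epsilon,\delta)$-estimator on all instances.

On $\nu^0$ the failure probability tends to $0$, so the basic estimator contributes $o(\log(1/\delta))$ rounds in expectation. Hence $C_k(\nu^0)\le(2+\xi)\eta$, and
$$\frac{C_1(\nu^0)}{C_k(\nu^0)}\ge\frac{2\kappa(1-O(\eta))}{2+\xi}.$$
Let $\eta$ and then $\xi$ tend to $0$. ∎

### A.3 Proof of Theorem 7 (Top-k Speed-up)

Let $a=\min A$, and choose $0<d_1<\dots<d_\ell$ with $a+d_i\in A$. Let $\nu^0$ be the rare-jump instance with $a_i=a$ and $c_i=1/d_i$ for $i\le\ell$. Give it $k-1$ constant arms equal to $\max A$ and $k+1$ constant arms equal to $a$. Each active arm has mean $a+\eta$, and $s_i^2=\eta(d_i-\eta)$ increases with $i$. Fix $\eta$ as in Lemma 8, with $\xi=1/2$ and $R=5$.

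Obtain $\nu$ from $\nu^0$ by lowering the mean of arm $i$ by $5\alpha s_i$ for $2\le i\le\ell$, keeping its support. For small $\alpha$, the best set consists of arm $1$ and the $k-1$ arms equal to $\max A$. The gaps are $\Delta_i=5\alpha s_i$ for $2\le i\le\ell$, and $\Delta_1=\Delta_2$.

As $\alpha\to0$ these gaps vanish while $\sigma_i\to s_i$. So for small $\alpha$ every active arm appears in $H_{1/2}(\nu)$, and
$$H_{1/2}(\nu)\ge\frac{\ell-1}{26\alpha^2}\ge\frac{\ell}{52\alpha^2}.\tag{9}$$

The algorithm runs DECODE with confidence $\delta/2$, and places around each estimate an interval with the radius given in Lemma 8. If $k$ of these intervals lie strictly above all the others, it outputs the corresponding arms.

Otherwise it runs the basic estimator in phases $t=1,2,\dots$, with accuracy $2^{-t}$ and confidence $\delta8^{-t}$, until the resulting intervals separate in the same way. A wrong output requires an invalid interval, so the algorithm is $\delta$-correct.

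On $\nu$, every sufficiently late phase $t$ ends the run except with probability $\delta8^{-t}$. Phase $t$ costs $O(4^t(t+\log(1/\delta)))$ rounds. The phases therefore take $O(\log(1/\delta))$ rounds in expectation, given that they are started.

On $\nu$, DECODE returns valid intervals with probability tending to $1$. In that case, for $2\le i\le\ell$,
$$\hat\theta_1-\alpha s_1\ge a+\eta-2\alpha s_1>a+\eta-3\alpha s_i\ge\hat\theta_i+\alpha s_i.$$
The constant arms are also separated from the active ones when $\alpha$ is small. The phases are thus started with vanishing probability. By Lemma 8 and (9),
$$\limsup_{\delta\to0}\frac{\mathbb E_\nu\tau}{\log(1/\delta)}\le\frac{5}{2\alpha^2}\le\frac{130}{\ell}\,H_{1/2}(\nu).\qquad∎$$
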